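# THE ZEROTH-ORDER SAMPLE COMPLEXITY OF GAUSSIAN SINGLE-INDEX MODELS, AND A SIGN METHOD THAT ATTAINS IT WITH TWO POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, how many samples a zeroth-order (ZO) algorithm needs to find the hidden direction of a Gaussian single-index model to constant accuracy. The algorithm evaluates a least-squares loss at $q$ points on each fresh sample, where $2\le q\le d$ and the dimension $d$ is large. For every fixed label distribution with finite generative exponent $k$, the answer is $d^2/q$ if $k=1$, $(d^2/q)\log(ed/q)$ if $k=2$, and $d^k/q^{k-1}$ if $k\ge3$. The lower bounds hold for all algorithms, with no computational assumption. Since $\Theta(d)$ samples are optimal when gradients are available, the ZO slowdown can be an arbitrarily high power of $d$. For $q=2$, the optimum is attained with one comparison per sample by ZO-signSGD on the sphere, with a suitable intercept, constantly many restarts and a final averaging step. The sign is essential: if the label has eight moments and is uncorrelated with the input, ZO-SGD and SGD on the same loss, with steps of bounded mean square, stay at chance level forever. Our upper bounds use tuning that depends on the label distribution, and for general $q$ they use time exponential in $q$.

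## 1 INTRODUCTION

Zeroth-order optimization trains a model from loss values alone. Liu et al. (2019) proposed ZO-signSGD, which moves along the sign of a finite-difference gradient estimate. Their work raises three questions. How much is lost by giving up gradients? What is gained by querying each sample in more directions? Can taking the sign make a ZO method provably better?

Their analysis addresses these questions through stationarity. There the slowdown is a low power of $d$, and the sign contributes an additional error term. Yet the sign helps in their synthetic experiment, where the inputs are Gaussian and the label depends on one hidden direction. Such problems are called *single-index models*. For them stationarity is a weak criterion, because a random starting point can already be nearly stationary. We answer the three questions for this family, with recovery of the hidden direction as the goal.

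**Contributions** Let $k$ be the generative exponent of the model, defined in Sec. 2, and put

$$N_k(d,q)=\begin{cases}d^2/q,&k=1,\\ (d^2/q)\log(ed/q),&k=2,\\ d^k/q^{k-1},&k\ge3.\end{cases}\tag{1}$$

All results concern a fixed label distribution, constant accuracy and large $d$.

- Every algorithm that sees the label and $q$ linear measurements of each fresh input needs $\Omega(N_k(d,q))$ samples. This includes all $q$-point ZO methods for a single neuron, with any activation and loss.
- ZO-signSGD on the sphere, suitably tuned and followed by the steps in Theorem 1, matches this bound at $q=2$. It uses one bit per sample. Without the sign, the iteration fails for labels that have eight moments and are uncorrelated with the input.
- The bound is attained for every $2\le q\le d$ by a method that includes a search of size $e^{O(q)}$.
- On a fixed data set, with at most $q$ fully adaptive queries per sample, $\Omega(d^k/(q+\log d)^{k-1})$ samples are still needed.

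**Related work** For stochastic convex problems, Duchi et al. (2015) showed that $q$-point feedback costs a factor of order $d/q$ in samples. Xia & Yuan (2026) study lower bounds for nonconvex ZO stationarity. For single-index models with full data, Ben Arous et al. (2021) analyzed online SGD, and our proof of Theorem 1 follows their separation of drift and martingale terms. Damian et al. (2024) introduced the generative exponent. They showed that it takes every positive integer value, and identified $d^{\max(1,k/2)}$ as the sample threshold for statistical-query and low-degree algorithms. Joshi et al. (2024) observed that gradients of the absolute loss can be more informative than those of the squared loss. The sign exploits the same mechanism.

The closest rates come from ridge bandits, where the learner chooses the input and a link of degree $k$ requires about $d^k$ initial rounds (Huang et al., 2021; Rajaraman et al., 2024). In our problem the inputs are random and hidden, and the label distribution is arbitrary. We also obtain the dependence on $q$ with no logarithmic gap. Related restrictions on data access appear in attribute-efficient regression (Cesa-Bianchi et al., 2011), matrix-vector query bounds for PCA (Simchowitz et al., 2018), and memory bounds for tensor PCA (Dudeja & Hsu, 2024). We borrow the use of a log-Sobolev inequality to bound mutual information by Fisher information (Aras et al., 2019). To our knowledge, (1) is new.

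## 2 SINGLE-INDEX MODELS & THEIR ZO ORACLES

**Preliminaries** Let $P$ be the law of a real pair $(z,y)$ with $z\sim\mathcal N(0,1)$. Let $w\in\mathbb R^d$ be an unknown unit vector. A sample is $(a,y)$, where $a\sim\mathcal N(0,I_d)$ and $y$ is drawn from $P(\cdot\mid z=\langle a,w\rangle)$.

Let $h_j$ be the orthonormal Hermite polynomials and set $\zeta_j(y)=\mathbb E[h_j(z)\mid y]$, so that $\mathbb E\zeta_j^2\le1$. The *generative exponent* is

$$k=\min\{j\ge1:\ \mathbb E\zeta_j^2>0\}.$$

It is finite exactly when $y$ is not independent of $z$. Fix $\alpha\in(0,1)$. An algorithm *succeeds* if it outputs a unit vector $\hat w$ with $|\langle\hat w,w\rangle|\ge\alpha$.

**Oracles** Our algorithms use the loss

$$f(x,\beta;a,y)=(y-\langle a,x\rangle-\beta)^2.\tag{2}$$

In each round, a *$q$-point algorithm* chooses $q$ points $(x,\beta)$ from the past and its own randomness. It then receives their losses on one fresh sample.

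Our lower bound allows a stronger oracle. A *$q$-projection algorithm* chooses $U_t\in\mathbb R^{d\times q}$ with orthonormal columns and receives $(y_t,U_t^\top a_t)$. It can simulate any loss evaluations that involve $a_t$ through at most $q$ linear forms in total.

## 3 ZO-SIGNSGD ON THE SPHERE

**Gradient estimation from one comparison** Algorithm 1 is the central-difference ZO-signSGD of Liu et al. (2019), with one sample and one direction per step. We adapt it to the sphere by using tangent directions and normalizing the iterate.

---

**Algorithm 1** Spherical ZO-signSGD

1. Input: step size $\delta$, intercept $\beta$, any $\mu>0$, and horizon $T$. Draw $x_0$ uniformly from the unit sphere.
2. For $t=0,\dots,T-1$, draw a uniform unit vector $u_t\perp x_t$ and, on a fresh sample, set
$$\hat g_t=\frac{d\,[f(x_t+\mu u_t,\beta)-f(x_t-\mu u_t,\beta)]}{2\mu}u_t,\qquad x_{t+1}=\frac{x_t-\delta\,\mathrm{sign}(\hat g_t)}{\|x_t-\delta\,\mathrm{sign}(\hat g_t)\|}.$$

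---

Write $r=y-\langle a,x\rangle-\beta$. The difference of the two losses is $-4\mu r\langle a,u\rangle$, so

$$-\mathrm{sign}(\hat g)=B\,\mathrm{sign}(u),\qquad B=\mathrm{sign}(r)\,\mathrm{sign}\langle a,u\rangle.$$

Only the comparison $B$ is needed.

**Why the sign helps** Liu et al. (2019) note that the mean of a sign need not agree with the sign of the mean. They exclude this effect from their majority-vote analysis by assuming symmetric noise. Here the effect supplies the signal. The mean of $\hat g$ depends on the labels only through $\mathbb E[yz]$. In contrast, $B$ thresholds the label, and thresholds can detect any nonzero $\zeta_j$.

**Technical challenges** Adaptive queries become more informative as they align with $w$, so a lower bound must control this feedback. For $k\ge3$ we stop the process when the accumulated alignment exceeds a budget. For $k\le2$ we track Fisher information, which also yields the logarithm in (1).

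## 4 COMPLEXITY ANALYSIS OF ZO-SIGNSGD

We use two assumptions. The second concerns only the tuning of Algorithm 1.

**A1:** $P$ does not depend on $d$ and has generative exponent $k<\infty$.

**A2:** The intercept satisfies $\lambda(\beta)>0$, where, for $\xi\sim\mathcal N(0,1)$ independent of $y$,

$$\lambda(\beta)=\sqrt{2k/\pi}\;\mathbb E\big[\zeta_k(y)\,h_{k-1}(\xi)\,\mathrm{sign}(y-\xi-\beta)\big].$$

Constants $c,C>0$, and the meaning of "large $d$", depend only on $P,\beta,\alpha$. In the lower bounds they depend only on $k,\alpha$.

We first bound the information in one sample. If $v=U^\top w$, the law of $(y,\xi)=(y,U^\top a)$ depends only on $v$. Call it $Q_v$.

**Proposition 1** *Assume A1. Let $v\in\mathbb R^q$, $\rho=\|v\|<1$ and $s=\langle\xi,v\rangle/\rho$. Then*

$$L_v:=\frac{dQ_v}{dQ_0}=1+\sum_{j\ge k}\rho^j\zeta_j(y)h_j(s)\quad\text{in }L^2(Q_0).\tag{3}$$

*If $\rho\le1/4$, then $\mathrm{KL}(Q_v\|Q_0)\le\chi^2(Q_v\|Q_0)\le2\rho^{2k}$, and*

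$$\mathbb E_{Q_v}\|\nabla_v\log L_v\|^2\le\begin{cases}Cq,&k=1,\\ Cq\rho^2,&k\ge2.\end{cases}\tag{4}$$

**Proof:** See Appendix 1. □

One comparison retains a term of the leading order in (3).

**Proposition 2** *Assume A1. After replacing $(z,w)$ by $(-z,-w)$ if necessary, A2 holds on a nonempty open set of intercepts. For orthonormal $x,u$, let $m=\langle x,w\rangle$ and $\tau=\langle u,w\rangle$. Then $\mathbb E[B\mid x,u]$ is a function $\Psi(m,\tau)$, and for $|m|\le1/4$,*

$$|\Psi(m,\tau)-\lambda(\beta)m^{k-1}\tau|\le C|\tau|\Big(|m|^k+\tau^2(|m|+|\tau|)^{(k-3)_+}\Big).\tag{5}$$

**Proof:** See Appendix 2. □

The replacement changes neither the data nor the goal.

**Theorem 1** *Assume A1 and A2. There are constants $c_1,C_1,m_*,p_0>0$ such that the following hold for large $d$ and every $w$.*

*(a) With $\delta=c_1d^{-(\max(k,2)+1)/2}$ and $T=\lceil C_1N_k(d,2)\rceil$, Algorithm 1 satisfies $\langle x_T,w\rangle\ge m_*$ with probability at least $p_0$.*

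*(b) A constant number of independent runs, each followed by averaging $O(d^2)$ further comparisons, succeeds with probability at least $2/3$. The total is $O(N_k(d,2))$ samples, with $O(d)$ arithmetic operations per sample.*

**Proof:** See Appendix 3. □

No algorithm improves on this order, even if it sees the labels and both projections exactly.

**Theorem 2** *Assume A1, let $d$ be large, and let $1\le q\le d$. If $w$ is uniform on the sphere, every $q$-projection algorithm using $T\le cN_k(d,q)$ samples succeeds with probability at most $1/3$.*

**Proof:** See Appendix 4. □

We next remove the sign. Up to scaling, the descent directions of spherical ZO-SGD and SGD for (2) are

$$G=r\langle a,u\rangle u\qquad\text{and}\qquad G=r\,(a-\langle a,x\rangle x)/\sqrt d.$$

Both methods normalize $x_t+\eta_t\bar G_t$, where $\bar G_t$ averages $b$ independent copies of $G$.

**Proposition 3** *Suppose $\mathbb E[yz]=0$ and $\mathbb Ey^8<\infty$. Start either method uniformly on the sphere. For any fixed $\beta$, any $b$, and any deterministic steps $0\le\eta_t\le\sqrt b$,*

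$$\sup_t\mathbb E\langle x_t,w\rangle^2\le C/d.$$

**Proof:** See Appendix 5. □

The allowed range includes steps comparable to the radius of the sphere.

As an example, take $y=h_j(z)$ with $j\ge4$. Since $\mathbb E[y^2h_2(z)]=\sqrt2\,j$, we have $k\le2$, and Theorem 1 uses $O(d^2\log d)$ comparisons. The unsigned methods stay at chance level. Even with exact gradients and the correct activation $h_j$, online SGD on the squared loss needs order $d^{j-1}$ samples in the step-size regime of Ben Arous et al. (2021).

## 5 VARIANTS OF THE ORACLE

We consider a) more evaluations per fresh sample, and b) repeated access to a fixed data set.

**Theorem 3** *Assume A1, let $d$ be large, and let $2\le q\le d$. There is a $q$-point algorithm for (2), depending on $P$, that uses $O(N_k(d,q))$ samples and succeeds with probability at least $2/3$ for every $w$.*

**Proof:** See Appendix 6. □

**Corollary 1** *Under the conditions of Theorem 3, the minimax sample complexity is $\Theta(N_k(d,q))$ with $q$-point feedback and $\Theta(d)$ with per-sample gradients.*

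**Proof:** Combine Theorems 2 and 3. If $\beta$ is not an atom of $y$, the gradient $-2(y-\beta)(a,1)$ at $(0,\beta)$ reveals the sample. Gradient access is therefore equivalent to $d$ projections, and $N_k(d,d)=d$. □

We draw two conclusions for $k\ge3$. First, giving up gradients costs a factor $(d/q)^{k-1}$, in place of the convex factor $d/q$. The two-point complexity $d^k$ is also the square of the threshold $d^{k/2}$ for known efficient full-data methods. Second, the total number of evaluations is of order $d^k/q^{k-2}$, which *decreases* with $q$. Additional directions per sample are thus worth polynomially more than additional samples.

The next result covers finite-sum methods with a bounded number of passes, under any mini-batch scheme.

**Theorem 4** *Assume A1, let $d$ be large, and let $w$ be uniform. An algorithm receives the labels of $n$ samples. It may request values $\langle a_i,v\rangle$ in any adaptive order, at most $q$ times for each $i$. If $n\le c\,d^k/(q+\log d)^{k-1}$, it succeeds with probability at most $1/3$.*

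**Proof:** See Appendix 7. □

For $k\ge3$ and $\log d\le q\le d$, revisiting samples therefore does not improve on (1).

## 6 CONCLUSION

For Gaussian single-index models, the generative exponent determines the order of the ZO sample complexity for every $2\le q\le d$. At $q=2$, a spherical form of ZO-signSGD attains it from comparisons alone. We leave open the best polynomial-time rate for large $q$, the extension to several hidden directions, and sharp bounds for wide networks, whose loss values involve many projections.

# APPENDIX

Throughout, $\lambda=\lambda(\beta)$ and $w_x=w-\langle w,x\rangle x$.

## 1 PROOF OF PROPOSITION 1

Let $\sigma^2=1-\rho^2$, and let $\pi_y$ be the law of $z$ given $y$. The density of $(z,\xi)$ relative to independent standard Gaussians is the Mehler kernel

$$K=\sigma^{-1}\exp\Big(\frac{z^2}2-\frac{(z-\langle v,\xi\rangle)^2}{2\sigma^2}\Big)=\sum_{j\ge0}\rho^jh_j(z)h_j(s).$$

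Hence $L_v=\int K\,d\pi_y$. This gives (3) and $\chi^2\le\rho^{2k}/(1-\rho^2)$.

Now let $\rho\le1/4$. Under the joint law, $g=(z-\langle v,\xi\rangle)/\sigma$ is standard normal and independent of $\xi$. Direct differentiation gives

$$\nabla_v\log K=g\xi/\sigma+(1-g^2)v/\sigma^2.$$

Since $K\le\sigma^{-1}e^{\|\xi\|^2/2}$ and $\pi_y$ has a second moment almost surely, we may differentiate under the integral. Thus $L_v$ is positive and $C^1$ in $v$, and

$$\nabla_v\log L_v=\mathbb E\big[g\xi/\sigma+(1-g^2)v/\sigma^2\,\big|\,y,\xi\big].\tag{6}$$

This score has mean zero, and Jensen's inequality bounds its second moment by $Cq$.

Suppose $k\ge2$. The part of $\xi$ orthogonal to $v$ is independent of $(y,z,s)$. With $M=\mathbb E[z\mid y,s]$, we get $\mathbb E[g\mid y,\xi]=(M-\rho s)/\sigma$. By (6), it suffices to show $\mathbb E_{Q_v}[M^2(1+s^2)]\le C\rho^2$.

Since $\zeta_1=0$, we have $ML_v=\int z(K-1)\,d\pi_y$. Therefore

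$$\mathbb E_{Q_v}\big[M^2(1+s^2);L_v\ge\tfrac12\big]\le2\,\mathbb E\big[z^2(1+s^2)(K-1)^2\big]\le C\|K-1\|_4^2,$$

where $z,s$ are independent in the last two expressions. Gaussian hypercontractivity gives $\|h_j\|_4\le3^{j/2}$, so $\|K-1\|_4\le\sum_{j\ge1}(3\rho)^j\le12\rho$.

For the remaining event, $Q_v(L_v<\frac12)\le Q_0(L_v<\frac12)\le4\chi^2\le8\rho^4$. Jensen's inequality gives $\mathbb E_{Q_v}[M^4(1+s^2)^2]\le C$. By Cauchy–Schwarz, this event also contributes at most $C\rho^2$. □

## 2 PROOF OF PROPOSITION 2

Apply (3) with $v=(m,\tau)$ and use the addition formula

$$\rho^jh_j(s)=\sum_{i+l=j}\binom jl^{1/2}m^i\tau^lh_i(\xi_1)h_l(\xi_2).$$

For $|m|,|\tau|\le1/4$ this gives $\Psi=\sum c_{i,l}m^i\tau^l$, where

$$c_{i,l}=\binom{i+l}l^{1/2}\mathbb E_{Q_0}[\zeta_{i+l}(y)h_i(\xi_1)\mathrm{sign}(y-\xi_1-\beta)]\;\mathbb E[h_l(\xi_2)\mathrm{sign}(\xi_2)].$$

We have $|c_{i,l}|\le2^{(i+l)/2}$ and $c_{k-1,1}=\lambda$. The coefficient vanishes unless $l$ is odd and $i+l\ge k$. Terms with $l=1$, $i\ge k$ give the first error in (5), and terms with $l\ge3$ give the second. For $|\tau|>1/4$, (5) follows from $|\Psi|\le1$.

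Next let $H(t)=\mathbb E[h_{k-1}(\xi)\mathrm{sign}(t-\xi)]$ and $\nu(dy)=\zeta_k(y)P(dy)$. The finite signed measure $\nu$ is nonzero and has total mass zero. Moreover,

$$\lambda(\beta)=\sqrt{2k/\pi}\int H(y-\beta)\,\nu(dy).$$

We have $H'=2h_{k-1}\varphi$, where $\varphi$ is the Gaussian density. Its Fourier transform is nonzero away from the origin. Hence $\lambda'\not\equiv0$, and the continuous function $\lambda$ is not identically zero.

If $k\ge2$, then $H$ is integrable and $\int\lambda(\beta)\,d\beta=0$, so $\lambda$ takes positive values. If $k=1$, replacing $z$ by $-z$ changes the sign of $\lambda$. □

## 3 PROOF OF THEOREM 1

**One step.** Put $\eta=\delta\sqrt d=c_1d^{-\max(k,2)/2}$, with $c_1\le1$, and put $\bar u=\mathrm{sign}(u)/\sqrt d$. Write $u=g/\|g\|$ with $g\sim\mathcal N(0,I-xx^\top)$. A coordinate with $x_i^2=1$ has $u_i=(w_x)_i=0$ and may be omitted below.

For $i\ne j$, the correlation $\rho_{ij}$ of $g_i$ and $g_j$ satisfies

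$$\rho_{ij}^2=\frac{x_i^2x_j^2}{(1-x_i^2)(1-x_j^2)}\le\frac{2x_i^2x_j^2}{1-x_i^2}+\frac{2x_i^2x_j^2}{1-x_j^2},$$

because one of $x_i^2,x_j^2$ is at most $1/2$. Hence $\sum_{i\ne j}\rho_{ij}^2\le4$. The signs have correlations $(2/\pi)\arcsin\rho_{ij}$, so

$$\mathbb E\bar u\bar u^\top\preceq(3/d)I.\tag{7}$$

Since $\|g\|$ is independent of $u$, for $|m|\le1/4$ we also have

$$\mathbb E[\tau\langle\bar u,w_x\rangle]=\frac{\sqrt{2/\pi}}{\sqrt d\,\mathbb E\|g\|}\sum_i\frac{(w_x)_i^2}{\sqrt{1-x_i^2}}\ge\frac1{2d}.\tag{8}$$

Let $\Delta$ be the increment of $m$ in one step. Expanding the normalization gives

$$\Delta=\eta B\langle\bar u,w_x\rangle+O\big(\eta^2(|m|+|\langle\bar u,w\rangle|)\big).$$

We have $|\Delta|\le2\eta$, and (7) gives $\mathbb E\Delta^2\le C\eta^2/d$. Expectations here are conditional on the past.

Suppose $A/\sqrt d\le m\le m_1$, where $A\ge1$ and $m_1\le1/4$. Then $m^{(k-3)_+}/d\le m^{k-1}/A^2$ and $\eta m\le c_1m^{k-1}/d$. Combine (5), (7) and (8), using Cauchy–Schwarz and $\mathbb E|\tau|^j\le C_jd^{-j/2}$. This yields

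$$\mathbb E\Delta\ge\frac{\eta m^{k-1}}d\Big(\frac\lambda2-Cm_1-\frac C{A^2}-Cc_1\Big)\ge\frac{\lambda\eta m^{k-1}}{4d},\tag{9}$$

once $A$ is large and $m_1,c_1$ are small.

**Growth.** Consider the levels $\ell=2^jA/\sqrt d$ for $j\ge1$. Let $\ell_*$ be the largest with $2\ell_*\le m_1$. With probability at least a constant $2p_0$, the initial overlap is at least $2A/\sqrt d$.

Suppose $m\in[\ell,2\ell)$ for a level $\ell<\ell_*$. Until $m$ leaves $(\ell/2,2\ell)$, its drift is at least $D_\ell=\lambda\eta(\ell/2)^{k-1}/(4d)$. Set

$$n_\ell=\lceil2\ell/D_\ell\rceil\le Cd/(\eta\ell^{k-2}).$$

By Doob's inequality, the stopped martingale part reaches $\ell/4$ in absolute value within $n_\ell$ steps with probability at most

$$Cn_\ell\eta^2/(d\ell^2)\le C\eta/\ell^k.$$

Otherwise $m$ reaches $2\ell$ within those steps.

The failure probabilities sum to at most $Cc_1$, which is at most $1/4$ for small $c_1$. The times $n_\ell$ sum to $O(d^2)$ for $k=1$, to $O(d^2\log d)$ for $k=2$, and to $O(d^k)$ for $k\ge3$. Choose $C_1$ so that $T$ exceeds this sum.

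**Persistence.** Let $\theta=c/\eta$ with $c$ small. On $(\ell_*/2,\ell_*)$, (9) gives

$$\mathbb Ee^{-\theta\Delta}\le1-\theta\,\mathbb E\Delta+\theta^2\mathbb E\Delta^2\le1.$$

By optional stopping, an excursion entering this interval from above leaves it from below with probability at most $e^{-\theta(\ell_*/2-2\eta)}\le e^{-cd}$. There are at most $T$ entry times, and $Te^{-cd}\to0$. This proves (a) with $m_*=m_1/8$.

**Read-out.** The following construction is also used in Appendix 6. To *dilute* a unit vector $x$, draw a uniform unit vector $\omega\perp x$ and set

$$\tilde x=\vartheta x+\sqrt{1-\vartheta^2}\,\omega,\qquad\vartheta=m_1/2,\qquad\tilde m=\langle\tilde x,w\rangle.$$

We have $\mathbb E\langle\omega,w\rangle^2\le1/(d-1)$. So if $|\langle x,w\rangle|\ge\ell$, then except with probability $C/(d\ell^2)$, the overlap keeps its sign and

$$\vartheta\ell/2\le|\tilde m|\le m_1.\tag{10}$$

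The linear map $\mathcal Rg=g-\langle g,\omega\rangle\tilde x/\langle\tilde x,\omega\rangle$ annihilates $\tilde x$ and has norm at most $3$. Thus, for any $\kappa\ne0$,

$$\|\mathcal Rg/\kappa-w\|\le3\|g-\kappa w_{\tilde x}\|/|\kappa|+2|\langle\omega,w\rangle|.\tag{11}$$

**Proof of (b).** Take a constant number $R$ of runs, so that one satisfies (a) with probability at least $0.9$. Dilute each output. At each $\tilde x$, let $\bar g$ be the average of $\lceil10Rd^2/\varepsilon^2\rceil$ fresh copies of $(d-1)Bu$.

Rotational symmetry gives $\mathbb E\bar g=\kappa w_{\tilde x}$ for some scalar $\kappa$. By Markov's inequality, all $R$ averages are within $\varepsilon$ of their means with probability at least $0.9$. For a run satisfying (a) and (10), with $m_1$ chosen small enough, (5) gives

$$\langle\mathbb E\bar g,w\rangle=(d-1)\mathbb E[\Psi\tau]\ge\lambda\tilde m^{k-1}(1-\tilde m^2)-C(\tilde m^k+1/d)\ge c_2>0.$$

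Select the run with the largest $\|\bar g\|$. It has $|\kappa|\ge c_2-2\varepsilon$. Output $\mathcal R\bar g/\|\mathcal R\bar g\|$. By (11), for a small constant $\varepsilon$ this succeeds with probability at least $0.8-o(1)$. □

## 4 PROOF OF THEOREM 2

Since $w$ has a prior, we may assume the algorithm is deterministic.

**Tools.** Fix $U$ with $q$ orthonormal columns. Writing $w=g/\|g\|$ for a standard Gaussian $g$, we have $d\|U^\top w\|^2=\mathbb E[\|U^\top g\|^2\mid w]$. Jensen's inequality gives, for integers $j\ge1$,

$$\mathbb Ee^{d\|U^\top w\|^2/4}\le2^{q/2},\qquad\mathbb E\|U^\top w\|^{2j}\le\Big(\frac{q+2j}d\Big)^j.\tag{12}$$

Data processing gives, for any two laws and any event $E$,

$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E))}.\tag{13}$$

**Large $q$.** Reveal all $a_t$ and $\langle a_t,w\rangle$, and let $S$ be the span of the $a_t$. Conditionally, the component of $w$ in $S^\perp$ is uniform on a sphere. Hence for $T<d$,

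$$\mathbb E\langle\hat w,w\rangle^2\le T/d+1/(d-T).\tag{14}$$

For $T\le\alpha^2d/6$ and large $d$, the success probability is at most $1/3$. For any constant $c_0>0$, we have $N_k(d,q)=O(d)$ when $q>c_0d$. It remains to treat $q\le c_0d$, with $c_0$ as small as we wish.

Let $E$ be the event that the algorithm succeeds or that $\|U_t^\top w\|>1/4$ for some $t$. Let $\mathbb P_0$ be any law under which $w$ is uniform and independent of the transcript. Since $T$ is polynomial in $d$, (12) gives, for $c_0\le1/64$,

$$\mathbb P_0(E)\le T2^{q/2}e^{-d/64}+\sqrt2e^{-\alpha^2d/4}\le e^{-c_\alpha d}.\tag{15}$$

Let $\Theta$ denote Euclidean projection onto the ball of radius $1/4$ in $\mathbb R^q$.

**The cases $k=1,2$.** Modify the experiment by drawing observation $t$ from $Q_{\Theta(U_t^\top w)}$. The two experiments agree until a query has $\|U_t^\top w\|>1/4$, so $E$ has the same probability in both. We work in the modified one.

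Let $I_t$ be the mutual information between $w$ and the first $t$ observations. Their density relative to $Q_0^{\otimes t}$ is

$$F(w)=\prod_{i\le t}L_{\Theta(U_i^\top w)}(y_i,\xi_i).$$

For almost every transcript, $F$ is positive and Lipschitz. The log-Sobolev inequality for the uniform measure on the sphere (Mueller & Weissler, 1982) states

$$\mathrm{Ent}(F)\le\frac1{2(d-1)}\int\frac{\|\nabla F\|^2}F.$$

Integrating over transcripts gives $I_t\le\mathbb E\|\nabla\log F\|^2/(2(d-1))$.

Given $w$, the summands of $\nabla\log F$ are martingale differences, because the score (6) has mean zero. The map $w\mapsto\Theta(U_i^\top w)$ is 1-Lipschitz. Thus (4) applies to each summand.

For $k=1$, we obtain $I_T\le CqT/d$.

For $k=2$, we obtain

$$I_t\le J_t:=\frac{Cq}d\sum_{i\le t}\mathbb E\|U_i^\top w\|^2.$$

The Donsker–Varadhan inequality and (12) give $\mathbb E\|U_t^\top w\|^2\le(4I_{t-1}+2q)/d$. Therefore

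$$q+J_t\le(1+Cq/d^2)(q+J_{t-1}).$$

If $T\le cN_2(d,q)$ and $Cc\le1$, Bernoulli's inequality yields

$$I_T\le q\big[(ed/q)^{Cc}-1\big]\le eCc\,d.$$

In both cases, a small $c$ makes $I_T/d$ as small as we wish. Apply (13) and (15), with $\mathbb P_0$ the product of the marginals. This gives $\mathbb P(E)\le1/3$.

**The case $k\ge3$.** Let $Z_t=\sum_{i\le t}\|U_i^\top w\|^{2k}$, which is determined by $w$ and the first $t-1$ observations. Draw observation $t$ from $Q_{\Theta(U_t^\top w)}$ if $Z_t\le q$, and from $Q_0$ otherwise. The event $E'=E\cup\{Z_T>q\}$ has the same probability as in the true experiment.

Let $\mathbb P_0$ draw every observation from $Q_0$. The chain rule and Proposition 1 give $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le2q$. Under $\mathbb P_0$, Minkowski's inequality and (12) give

$$\|Z_T\|_{L^{10q}}\le T\big((1+20k)q/d\big)^k\le q/e^2$$

when $T\le cN_k(d,q)$ and $c$ is small. Hence $\mathbb P_0(Z_T>q)\le e^{-20q}$. Take $c_0\le c_\alpha/20$, so that $\mathbb P_0(E')\le2e^{-20q}$. By (13),

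$$\mathbb P(E')\le\frac{2q+\log2}{20q-\log2}<\frac13.\qquad\square$$

## 5 PROOF OF PROPOSITION 3

Since $\mathbb E[ya]=\mathbb E[yz]w=0$, both directions have $\mathbb EG=0$. Also $\mathbb Er^2=\mathbb E(y-\beta)^2+1\ge1$. Cauchy–Schwarz gives $\mathbb E\|G\|^4\le C$ and $\mathbb E\langle G,w\rangle^2\le C/d$.

Write $\|G\|=|r|X$, where $X$ is $|\langle a,u\rangle|$ or $\|a-\langle a,x\rangle x\|/\sqrt d$. For a small constant $c$,

$$\mathbb E[r^2;X<c]\le\sqrt{\mathbb Er^4\,\mathbb P(X<c)}\le1/2.$$

Thus $\mathbb E\|G\|^2\ge c^2/2$.

Put $g=\eta_t\bar G_t$ and $\theta=\eta_t^2/b\le1$. Independence and centering give

$$c\theta\le\mathbb E\|g\|^2\le C\theta,\qquad\mathbb E\|g\|^4\le C\theta^2,\qquad\mathbb E\langle g,w\rangle^2\le C\theta/d.$$

Since $g\perp x_t$, the new overlap $m'$ satisfies

$$m'^2-m^2=\frac{2m\langle g,w\rangle+\langle g,w\rangle^2-m^2\|g\|^2}{1+\|g\|^2}.$$

Using $\mathbb Eg=0$ and Cauchy–Schwarz,

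$$\Big|\mathbb E\frac{\langle g,w\rangle}{1+\|g\|^2}\Big|\le\mathbb E\big[|\langle g,w\rangle|\,\|g\|\big]\le\frac{C\theta}{\sqrt d},\qquad\mathbb E\frac{\|g\|^2}{1+\|g\|^2}\ge\frac{(\mathbb E\|g\|^2)^2}{\mathbb E\|g\|^2+\mathbb E\|g\|^4}\ge c\theta.$$

Young's inequality now gives $\mathbb E[m'^2\mid x_t]\le(1-c\theta/2)m^2+C\theta/d$. The claim follows by induction from $\mathbb E\langle x_0,w\rangle^2=1/d$. □

## 6 PROOF OF THEOREM 3

Choose $\beta$ satisfying A2. For $q$ below a large constant $q_0$, Theorem 1 suffices. Otherwise set

$$p=\min\{\lfloor q/2\rfloor-2,\ \lfloor c_3d\rfloor\},$$

where $c_3$ is a small constant. Then $p=\Theta(q)$. Since $f(x,-1)-f(x,1)=4(y-\langle a,x\rangle)$, the $q$ evaluations reveal $y$ and any $p+1$ chosen linear forms of $a$.

**The estimator.** At a unit vector $x$, draw a uniform $p$-dimensional subspace of $x^\perp$, with projector $\Pi$. Set

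$$G=\frac{d-1}p\,\mathrm{sign}(r)\,\Pi a.$$

Repeat the expansion of Appendix 2 with $\xi_2$ in place of $\mathrm{sign}(\xi_2)$. Only $l=1$ survives, so

$$\mathbb EG=\kappa(m)w_x,\qquad\kappa(m)=\sqrt{\pi/2}\sum_{i\ge k-1}c_{i,1}m^i.$$

For small $m_1$, we have $|\kappa(m)|\ge\lambda|m|^{k-1}$ whenever $|m|\le m_1$. Gaussian moments give

$$\mathbb EGG^\top\preceq(d/p)I,\qquad\mathbb E\|G\|^2\le d^2/p,\qquad\mathbb E\|G\|^4\le3d^4/p^2.$$

Let $\bar G$ average $n\ge d$ copies, and let $\epsilon=\bar G-\mathbb EG$. Then

$$\mathrm{Var}\|\epsilon\|^2\le n^{-3}\mathbb E\|G-\mathbb EG\|^4+2n^{-2}\|\mathrm{Cov}\,G\|_F^2.$$

Chebyshev's inequality and the covariance bound give

$$\mathbb P\Big(\|\epsilon\|^2>\frac{2d^2}{pn}\Big)\le\frac Cd,\qquad\mathbb E\langle\epsilon,w\rangle^2\le\frac d{pn}.\tag{16}$$

The algorithm has three phases. For $k=1$ it skips the first two.

**Search.** Draw a uniform $p$-dimensional subspace $S$. Except with probability $8/p$, the squared norm of the projection of $w$ on $S$ lies in $[p/(2d),2p/d]$.

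Let $\psi(y,\xi)=\mathrm{sign}(\zeta_k(y))\,\mathrm{sign}(h_k(\xi))$ and $\psi_0=\mathbb E_{Q_0}\psi$. By (3),

$$\mathbb E\psi(y,\langle a,x\rangle)-\psi_0=\lambda'm^k+O(|m|^{k+1}),\qquad\lambda'=\mathbb E|\zeta_k|\;\mathbb E|h_k|>0.$$

For small $c_3$ and all unit $x\in S$, the absolute value of this difference lies between $\lambda'|m|^k/2$ and $2\lambda'|m|^k$.

Take a $1/2$-net of the unit sphere of $S$, of size at most $5^p$. Some net point has $m\ge\sqrt{p/(8d)}$. Observe $y$ and the projection of $a$ on $S$ for $n=\lceil Cd^k/p^{k-1}\rceil$ samples. By Hoeffding's inequality and a union bound, with probability at least $0.95$ all empirical means on the net have error $O(\sqrt{p/n})$. For large $C$, this is an arbitrarily small multiple of $(p/d)^{k/2}$. The net point whose empirical mean is farthest from $\psi_0$ then has $|m|\ge\ell_0:=c\sqrt{p/d}$.

**Doubling.** Suppose $|\langle x,w\rangle|\ge\ell$ with $\ell\le1/8$. Dilute $x$. By (10), except with probability $C/(d\ell^2)$,

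$$|\kappa(\tilde m)|\ge\kappa_0:=\lambda(\vartheta\ell/2)^{k-1}.$$

Compute $\bar G$ at $\tilde x$ from $n=\lceil Cd^2/(p\ell^{2k-4})\rceil$ samples. By (16), except with probability $C/(d\ell^2)$, we have $\|\epsilon\|\le\kappa_0/(8\ell)$ and $|\langle\epsilon,w\rangle|\le\kappa_0/4$. On these events,

$$\frac{|\langle\bar G,w\rangle|}{\|\bar G\|}\ge\frac{15/16-1/4}{1+1/(8\ell)}\ge2\ell.$$

Replace $x$ by $\bar G/\|\bar G\|$. Repeat for $\ell=\ell_0,2\ell_0,\dots$ until the guaranteed overlap exceeds $1/8$.

The failure probabilities sum to at most $C/p$. The sample sizes sum to $O((d^2/p)\log(ed/p))$ for $k=2$, and to $O(d^k/p^{k-1})$ for $k\ge3$.

**Read-out.** Dilute once more. With probability $1-O(1/d)$, $|\kappa(\tilde m)|$ is at least a positive constant. For $k=1$ this holds from any starting vector, since only $|\tilde m|\le m_1$ is needed.

Using $O(d^2/p)$ samples, Markov's inequality makes $\|\epsilon\|$ smaller than any prescribed constant with probability at least $0.95$. By (11), the output $\mathcal R\bar G/\|\mathcal R\bar G\|$ then succeeds, outside an event of probability $O(1/d)$. The total failure probability is at most $0.1+C/p$, which is below $1/3$ for large $q_0$ and $d$. □

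## 7 PROOF OF THEOREM 4

Put $q'=q+\log d$. If $q'>c_0d$ for a small constant $c_0$, the claim follows from (14). Otherwise set $t_0=4(k+1)q'/d\le1/16$. We may assume the algorithm is deterministic and, by Gram–Schmidt, that its queries to each sample are orthonormal.

**A simulation.** Given $w$, attach an independent Brownian motion $W_i$ to sample $i$, and draw $y_i$ from $P(\cdot\mid z=W_i(1))$. Give the sample a clock $t_i$, initially zero. Answer a query $v$ with $\gamma=\langle v,w\rangle\ne0$ by

$$\big(W_i(t_i+\gamma^2)-W_i(t_i)\big)/\gamma,$$

and advance the clock by $\gamma^2$. If $\gamma=0$, answer with a fresh standard Gaussian.

This reproduces the true experiment. To see it, condition on $z_i$, which is $W_i(1)$ here and $\langle a_i,w\rangle$ there. In both experiments the answers are linear measurements of a Gaussian process. For orthonormal queries with overlaps $\gamma_j$, they have means $\gamma_jz_i$ and covariances $\mathbf 1_{j=l}-\gamma_j\gamma_l$. The conditional law of each new answer given the past is therefore the same.

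**Change of measure.** Let $E$ be the event that the algorithm succeeds or that some query would move a clock past $t_0$. Such a query is recognized before it is answered. Thus $E$ is determined by $w$, the auxiliary Gaussians, and the pairs $(y_i,W_i|_{[0,t_0]})$.

Let $\mathbb P_0$ make each $y_i$ independent of $W_i$. Under both laws, given $W_i(t_0)$, the path on $[0,t_0]$ is a Brownian bridge independent of $y_i$. Proposition 1 with $\rho^2=t_0$ therefore bounds the divergence of these variables by $2nt_0^k$.

Under $\mathbb P_0$, all answers are independent standard Gaussians, so the transcript is independent of $w$. By (12) and $n\le d^k$,

$$\mathbb P_0(E)\le n2^{q/2}e^{-(k+1)q'}+\sqrt2e^{-\alpha^2d/4}\le2e^{-q'}.$$

Finally, (13) gives

$$\mathbb P(E)\le\frac{2nt_0^k+\log2}{q'-\log2}.$$

This is at most $1/3$ when $n\le cd^k/q'^{\,k-1}$, $c$ is small and $d$ is large. □
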